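# The Likelihood-Based Predictive Factor: Exact Forecast Errors and a Sharp Threshold for Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single predictive factor can be built by appending the target to the predictors and fitting a factor model by maximum likelihood. This is the supervised EM (SEM) method of Jiang, Li, Tong, and Zhou (2024), whose theory covers pervasive factors. We determine what the global maximizer of this likelihood estimates when the loadings and error variances are arbitrary. We assume independent errors with bounded moments, fixed numbers of true and fitted factors, and a number of predictors proportional to the sample size. If enough factors are fitted, the estimated variances asymptotically minimize an explicit spectral criterion that differs from the population likelihood, and the forecast error has an explicit form. When the predictors' loadings are diffuse, SEM attains the best linear forecast if and only if every relevant factor has diverging strength. Otherwise it overestimates the noise in the target, and it ignores the weak factors entirely below a sharp threshold. In the model with one weak factor, giving the target more weight than the likelihood does strictly improves the predictive factor.

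**Key Words:** Maximum likelihood factor analysis, Weak factors, Supervised dimension reduction, Phase transition

**JEL:** C38; C53; C55.

## 1 Introduction

The factors that move a large panel of predictors need not be the ones that forecast a given target. The useful signal may be too weak for principal component analysis (PCA) to find, which is a main reason for supervised methods such as partial least squares (PLS). Jiang et al. (2024) propose to let the likelihood do the supervising. They fit one factor model to the target and the predictors jointly, and read off a single predictive factor. Their analysis builds on Bai and Li (2012) and treats pervasive factors, which the predictors already reveal without help from the target. It leaves open whether the likelihood finds the predictive factor when supervision is needed.

In this paper, we answer that question for factor models with independent errors and a fixed number of factors, when the number of predictors $N$ is proportional to the sample size $T$. The difficulty is that the likelihood chooses its own weight for each of the $N+1$ variables. When factors are weak, the weight on a single variable can change the whole fit.

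Our main theorem gives the limit of maximum likelihood factor analysis with no restriction on the loadings or error variances, provided at least the true number of factors is fitted. The estimated variances asymptotically minimize the population loss plus an explicit, bounded charge for each fitted factor. This charge can keep the estimator away from the truth even in a correctly specified Gaussian model. If at least twice the true number of factors is fitted, the criterion no longer depends on how many are fitted, and our second theorem gives the forecast error.

We then suppose that no individual predictor dominates a factor. The problem reduces to a minimization over one number, the weight on the target. SEM is asymptotically optimal exactly when all relevant factors have diverging strength, however slow the divergence. Otherwise the likelihood weights the target by less than its true precision. We also find the exact threshold below which SEM discards all weak factors. For one factor of strength $\ell$ that explains a share $\rho^2$ of the target's variance, the threshold is $\ell=\kappa/(\sqrt\kappa+\rho^2)$, where $\kappa=\lim N/T$. The threshold for PCA is $\sqrt\kappa$.

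Our results add to the theory of maximum likelihood in large factor models. Bai and Li (2012, 2016), Doz, Giannone, and Reichlin (2012) and Barigozzi (2023) treat pervasive factors. Weaker factors have been studied for principal components by Onatski (2012), Bai and Ng (2023) and Choi and Yuan (2024). For a fixed scaling of the variables, the eigenvalue and eigenvector limits that we use are due to Baik, Ben Arous, and Péché (2005), Baik and Silverstein (2006) and Paul (2007), and our finite-rank calculations follow Benaych-Georges and Nadakuditi (2012). The new step is to solve the optimization over all scalings. To our knowledge, no earlier result gives the limit of the estimator when individual variables retain influence on a weak factor.

The results also bear on supervised forecasting, as studied by Kelly and Pruitt (2015), Huang, Jiang, Li, Tong, and Zhou (2022) and Giglio, Xiu, and Zhang (2023). High-dimensional risks are known for principal component regression (Green and Romanov, 2024) and for optimal spectral shrinkage (Lecoiu, Mukherjee, and Sur, 2026; Lu, Goodhill, and Hu, 2026). Those methods take the scaling of the predictors as given. The idea of varying the weight on the target goes back to principal covariates regression (de Jong and Kiers, 1992). We identify the weight that the likelihood selects.

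Section 2 states the results and compares SEM with PLS and PCA. Section 3 concludes. All proofs are in the Appendix.

## 2 Likelihood-Based Prediction

### 2.1 The model

Consider
$$y_t=\beta'f_t+e_{0t},\qquad x_{it}=\lambda_i'f_t+e_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,$$
where $f_t\in\mathbb R^r$ and the target carries the date of the predictors used to forecast it. Means are taken to be zero. Give the target the index $0$, put $p=N+1$, and stack the equations as $z_t=Bf_t+e_t$. Write $\sigma_i^2>0$ for the variance of $e_{it}$, and let $k\ge1$ be the number of fitted factors.

**Assumption A.** The factors are nonrandom and $T^{-1}\sum_tf_tf_t'\to I_r$.

**Assumption B.** The variables $e_{it}/\sigma_i$ are independent over $i$ and $t$, with mean zero and variance one. Their moments of each order are uniformly bounded.

**Assumption C.** $N/T\to\kappa\in(0,\infty)$, while $r$ and $k$ are fixed.

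The nonrandom loadings $B$ and variances $\Psi_0=\operatorname{diag}(\sigma_i^2)$ are unrestricted and may change with $T$. Factors may therefore be pervasive, weak, or concentrated on a few variables.

Let $\Sigma=BB'+\Psi_0$. Forecasts are evaluated, conditionally on the sample, at an independent observation $(y,x')'$ with mean zero and covariance $\Sigma$. The best linear forecast has mean squared forecast error $\mathrm{MSFE}^*=1/(\Sigma^{-1})_{00}$.

### 2.2 Estimation

Let $S=T^{-1}\sum_tz_tz_t'$. For a positive diagonal matrix $\Psi=\operatorname{diag}(\psi_i)$, the Gaussian loss with the loadings concentrated out is
$$L(\Psi)=\min_{\tilde B\in\mathbb R^{p\times k}}\Big\{\log\det(\tilde B\tilde B'+\Psi)+\operatorname{tr}\big[(\tilde B\tilde B'+\Psi)^{-1}S\big]\Big\}.$$
Put $\varphi(\tau)=\tau-1-\log\tau$, and let $(\mu_j,\hat v_j)$ be the eigenpairs of $\Psi^{-1/2}S\Psi^{-1/2}$ in decreasing order. The minimum and the fitted covariance matrix are classical (Jöreskog, 1967):
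$$L(\Psi)=\log\det\Psi+\operatorname{tr}(\Psi^{-1}S)-\sum_{j\le k}\varphi(\mu_j\vee1),\tag{1}$$
$$\hat\Sigma(\Psi)^{-1}=\Psi^{-1/2}\Big[I-\sum_{j\le k}(1-\mu_j^{-1})_+\hat v_j\hat v_j'\Big]\Psi^{-1/2}.\tag{2}$$

Since the infimum of $L$ may lie on the boundary, we let $\hat\Psi$ be any estimator with $L(\hat\Psi)\le\inf L+o_p(1)$. No bounds are imposed on the variances. With $\hat\Sigma=\hat\Sigma(\hat\Psi)$, the forecast is $\hat y=\hat\Sigma_{yx}\hat\Sigma_{xx}^{-1}x$.

This is the SEM forecast. Jiang et al. (2024) require the target to load on one factor only, but any $\tilde B$ can be rotated into that form without changing $\tilde B\tilde B'$. Their weights then give $\hat y$ by the Woodbury identity. We study the global optimum, and not the convergence of a particular algorithm to it.

### 2.3 Asymptotic properties

Write $a=\sqrt\kappa$ and define
$$J(\tau)=\begin{cases}\varphi(\tau),&\tau\le1+a,\\[2pt] 2\varphi(1+a)-\varphi\Big(1+\dfrac{\kappa}{\tau-1}\Big),&\tau>1+a.\end{cases}$$
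The function $J$ vanishes only at $1$, and on $[1,\infty)$ it increases to $J(\infty)=2\varphi(1+a)$. Let $\tau_1\ge\dots\ge\tau_p$ be the eigenvalues of the population matrix $\Gamma(\Psi)=\Psi^{-1/2}\Sigma\Psi^{-1/2}$, and set
$$Q(\Psi)=\sum_{j\le k}J(\tau_j)+\sum_{j>k}\varphi(\tau_j),\qquad Q^*=\inf_\Psi Q(\Psi).\tag{3}$$
When $\tau_k\ge1$, the second sum is the population version of (1), up to a constant. The first sum is the effect of high dimension.

**Theorem 1.** *Suppose that Assumptions A–C hold and that $Q^*$ is bounded in $T$, which is automatic if $k\ge r$. For every $\epsilon>0$ there is an integer $M$ such that, with probability tending to one, some set $A$ of at most $M$ variables satisfies*
$$\max_{i\notin A}|\log(\hat\psi_i/\sigma_i^2)|\le\epsilon\qquad\text{and}\qquad Q(\hat\Psi_A)\le Q^*+\epsilon.$$
*Here $\hat\Psi_A$ has entries $\hat\psi_i$ on $A$ and $\sigma_i^2$ elsewhere. Moreover, with $s_i=T^{-1}\sum_te_{it}^2/\sigma_i^2$ and $\gamma=\varphi((1+a)^2)$,*
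$$\inf L=\sum_i\log s_i+p+\log\det\Sigma-k\gamma+Q^*+o_p(1).$$

Thus every estimated variance is close, in relative terms, to that of a near-minimizer of the deterministic criterion (3). The model need not even be identified.

**Corollary 1.** *If $k\ge2r$, then $Q(\Psi)$ and $\operatorname{tr}J(\Gamma(\Psi))$ have the same infimum and, for $\epsilon<\varphi(1+a)$, the same $\epsilon$-minimizers. Each of these has $\tau_{k+1}\le1+a$.*

To state the forecast error, define for $\tau>1+a$
$$\zeta(\tau)=\tau+\frac{\kappa\tau}{\tau-1},\qquad \omega(\tau)=\frac{1-\kappa/(\tau-1)^2}{1+\kappa/(\tau-1)}.$$
For $\tau\le1+a$, put $\zeta(\tau)=\zeta_+=(1+a)^2$ and $\omega(\tau)=0$. These are the familiar limits of a sample eigenvalue and of the squared cosine of its eigenvector. Let
$$\alpha(\tau)=\tau\big[1-(1-\zeta^{-1})\omega\big],\qquad \xi(\tau)=\tau(1-\zeta^{-1})^2\omega(1-\omega).$$
For a positive definite $\Gamma$ with eigenpairs $(\tau_j,v_j)$, let $v_{0j}$ be the target coordinate of $v_j$. Take probability weights $\pi_j\propto v_{0j}^2/\tau_j$ and define
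$$\mathcal M(\Gamma)=\frac{\sum_j\pi_j\{\alpha(\tau_j)^2+\xi(\tau_j)\}}{\{\sum_j\pi_j\alpha(\tau_j)\}^2}=1+\frac{\operatorname{Var}_\pi(\alpha)+\mathbb E_\pi(\xi)}{(\mathbb E_\pi\alpha)^2}.\tag{4}$$

**Theorem 2.** *Suppose that Assumptions A–C hold and $k\ge2r$. For every $\delta>0$, if $\epsilon$ in Theorem 1 is small enough, then with probability tending to one*
$$\left|\frac{\mathrm{MSFE}_{\rm SEM}}{\mathrm{MSFE}^*}-\mathcal M\big(\Gamma(\hat\Psi_A)\big)\right|\le\delta.$$

**Remark 1.** In (4), $\operatorname{Var}_\pi(\alpha)$ comes from systematic error in the weights and $\mathbb E_\pi(\xi)$ from estimation noise. Our results describe losses that survive in the limit. They do not replace the order $1/N+1/T$ expansion of Jiang et al. (2024) for pervasive factors, which also assumes fewer moments.

### 2.4 The value of supervision

We now specialize to predictors with diffuse loadings. Let $\Lambda$ have rows $\lambda_i'/\sigma_i$, $i\ge1$.

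**Assumption D.** The factors are rotated so that $\Lambda'\Lambda$ is diagonal, and its entries tend to $\ell_j\in(0,\infty]$. In this rotation $\beta$ and $\sigma_0^2$ are fixed. In addition, $\max_{i\ge1}\lambda_i'(\Lambda'\Lambda)^{-1}\lambda_i/\sigma_i^2\to0$.

Call factor $j$ *strong* if $\ell_j=\infty$, *weak* otherwise, and *relevant* if $\beta_j\ne0$. A forecaster who uses only the strong factors, and knows them exactly, has error
$$\bar\sigma^2=\sigma_0^2+\sum_{\rm weak}\beta_j^2 .$$
For the weak factors put $\rho_j=\beta_j/\bar\sigma$ and $g_j=\rho_j\sqrt{\ell_j}$, and define
$$\Gamma_\theta=\begin{pmatrix}\theta&\sqrt\theta\,g'\\ \sqrt\theta\,g&I+\operatorname{diag}(\ell_j)\end{pmatrix},\qquad \Delta=\sum_{j:\,\rho_j\ne0}\frac{\rho_j^2\ell_j}{(a-\ell_j)_+}\in[0,\infty].$$
The number $\theta=\bar\sigma^2/\psi_0$ is the weight on the target. Its true value is $\theta^*=\bar\sigma^2/\sigma_0^2$, and SEM chooses $\hat\theta=\bar\sigma^2/\hat\psi_0$. Let $\mathcal S$ be the set of minimizers of $\mathcal Q(\theta)=\operatorname{tr}J(\Gamma_\theta)$.

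**Theorem 3.** *Under Assumptions A–D with $k\ge r$, the following hold, with all limits in probability.*

*(i) $\max_{i\ge1}|\hat\psi_i/\sigma_i^2-1|\to0$, $\operatorname{dist}(\hat\theta,\mathcal S)\to0$, and $\mathrm{MSFE}_{\rm SEM}/\mathrm{MSFE}^*-\mathcal M(\Gamma_{\hat\theta})\to0$.*

*(ii) If no weak factor is relevant, then $\mathcal S=\{\theta^*\}=\{1\}$ and $\mathrm{MSFE}_{\rm SEM}/\mathrm{MSFE}^*\to1$. Otherwise $\mathcal S\subset[1,\theta^*)$, and the ratio exceeds a constant larger than one with probability tending to one.*

*(iii) If $\Delta\le a$, then $\mathcal S=\{1\}$, $\mathrm{MSFE}_{\rm SEM}\to\bar\sigma^2$, and $\operatorname{Cov}(\hat y,y)\to\sum_{\rm strong}\beta_j^2$. If $\Delta>a$, then $\mathcal S\subset(1,\theta^*)$, and $\operatorname{Cov}(\hat y,y)-\sum_{\rm strong}\beta_j^2$ exceeds a positive constant with probability tending to one.*

Part (ii) says that a relevant weak factor makes the estimate of $\sigma_0^2$ inconsistent, with an upward bias. Part (iii) shows that supervision pools the weak factors. Several factors that PCA cannot detect individually can cross the threshold together.

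The condition $\Delta>a$ is the usual eigenvalue threshold for the directions of $\Gamma_1$ that involve the target. The likelihood is free to raise the target's weight until a predictive eigenvalue emerges from the noise. The theorem shows that, below the threshold, it never chooses to do so.

### 2.5 Comparison with PLS and PCA

Consider a single factor that is weak and relevant. The threshold is then $\ell=\kappa/(a+\rho^2)$. With $\kappa=1/4$ and $\rho^2=1\%$, supervision lowers the required strength only from $0.50$ to $0.49$.

Let $1+t(\theta)$ be the larger eigenvalue of $\Gamma_\theta$. Put $u=\ell(1-\rho^2)$ and $d=\ell(u+\rho^2)$, and define
$$\mathrm{SNR}(t)=\frac{\rho^2\ell\,(t^2-\kappa)_+}{\kappa\,(t^2-2ut+d)},\qquad R^2(t)=\frac{\rho^2\ell\,\mathrm{SNR}(t)}{1+(1+\ell)\,\mathrm{SNR}(t)}.$$
Let $t^\circ$ be the larger root of $t+\kappa/t=(d+\kappa)/u$, and define $\theta^\circ$ by $t(\theta^\circ)=t^\circ$.

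**Proposition 1.** *Suppose that Assumptions A–D hold with $r=1$, $\ell<\infty$ and $\rho\ne0$.*

*(i) We have $\theta^\circ>\theta^*$ and $t^\circ>a$. Fix $\theta\le\theta^\circ$ with $t(\theta)>a$, and form the forecast from (2) after replacing $\hat\psi_0$ by $\bar\sigma^2/\theta$. Its squared out-of-sample correlation with the target converges in probability to $R^2(t(\theta))$, which is strictly increasing on this range.*

*(ii) If $\ell>\kappa/(a+\rho^2)$, the squared correlation of SEM converges in probability to $R^2(\hat t)<R^2(t^\circ)$, where $\hat t$ is the unique root in $(\max(\ell,a),\,d/u)$ of*
$$\rho^2\ell\,(d-ut)\,t^2(t+\kappa)=\kappa^2(t-\ell)(t-u)^2.\tag{5}$$

Raising the weight keeps helping even beyond the target's true precision, while the likelihood stops short of that precision.

The same curve contains the two competitors. Take Gaussian errors and divide each predictor by $\sigma_i$. Then the first principal component has limiting squared correlation $R^2(\ell)$, and the first PLS factor has $R^2(\infty)$. On this measure SEM beats PCA whenever it is above its own threshold. It then beats PLS if and only if $\hat t>(d+\kappa)/(2u)$, which is impossible when $\kappa\ge d$. Below the threshold the SEM forecast vanishes, while PLS remains informative.

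**Table 1: Limiting squared out-of-sample correlations**

| $\ell$ | Best linear | PCA | PLS | SEM | Weight $\theta^\circ$ | Limit of $\hat\psi_0/\sigma_0^2$ |
|---|---|---|---|---|---|---|
| 0.6 | 0.188 | 0 | 0.061 | – | 0.064 | 2.00 |
| 1 | 0.250 | 0 | 0.125 | 0.110 | 0.134 | 1.44 |
| 2 | 0.333 | 0.250 | 0.250 | 0.266 | 0.268 | 1.08 |

Note: The entries evaluate the formulas above at $\kappa=1$ and $\rho^2=0.5$. The dash means that the SEM forecast tends to zero. The weight $\theta^\circ$ depends on unknown parameters.

## 3 Conclusions

With independent errors and $N$ proportional to $T$, maximum likelihood factor analysis with enough fitted factors solves the deterministic problem (3), whatever the loadings. This determines when the joint likelihood delivers the optimal predictive factor. For diffuse predictors, it does so if the relevant factors have diverging strength. If they do not, it underweights the target, and below a sharp threshold it makes no use of the weak factors. Correlated errors and a growing number of factors are outside our results.

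## Appendix A: Proofs

### A.1 Preliminaries

The estimator is equivariant under rescaling of each variable, so we set all $\sigma_i=1$. Then $\Sigma=I+BB'$. Let $Z,F,E$ have rows $z_t'/\sqrt T$, $f_t'/\sqrt T$, $e_t'/\sqrt T$, and write $Z_i,E_i$ for columns. Thus $Z=FB'+E$, $S=Z'Z$ and $s_i=|E_i|^2$. The coordinate vectors of $\mathbb R^p$ are $\iota_i$. We abbreviate "with probability tending to one" by w.h.p. The constants $c,C>0$ do not depend on $T$, $M$ or $\epsilon$. Put
$$L_0=\sum_i\log s_i+p+\log\det\Sigma,\qquad \varphi_s=\sum_i\varphi(s_i).$$

For a set $A$ of variables, let $V_A$ be the span of the columns of $B$ and of $\{\iota_i:i\in A\}$. Let $O$ be an orthonormal basis matrix for $V_A$, and write $X_V=O'XO$. Let $\mathcal D_A$ be the set of positive diagonal $\Psi$ with $\psi_i=1$ off $A$. Both $\Sigma$ and every $\Psi\in\mathcal D_A$ preserve $V_A$ and equal the identity on $V_A^\perp$. Define
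$$K_A=E(I-OO')E',\qquad U=[F,\;EO],\qquad Y_0=ZO\Sigma_V^{-1/2},\qquad \Omega=\Sigma^{-1/2}\Psi\Sigma^{-1/2}.$$
The eigenvalues of $\Omega$ are the $1/\tau_j$. Below, $o(1)$ means convergence to zero in probability, uniformly over $|A|\le M$ and $\Psi\in\mathcal D_A$, for each fixed $M$.

The identity
$$\varphi(xy)=\varphi(x)+\varphi(y)+(x-1)(y-1)\tag{6}$$
gives $J=\varphi-\varphi\circ\zeta+\gamma$. Hence $0\le J\le\varphi$. The function $\chi(\tau)=\tau J'(\tau)$ is continuous and equals $\tau-1$ up to $1+a$. Above that point it equals $\kappa^2\tau/\{(\tau-1)^2(\tau-1+\kappa)\}$, which is positive and decreasing. In particular $-1<\chi\le a$. We also use $\varphi(\tau)\ge\tau/2-1$.

Let $\varrho$ be the limiting spectral distribution of $EE'$, a Marchenko–Pastur law supported in $[0,\zeta_+]$. Its transform $m(z)=\int(z-x)^{-1}d\varrho(x)$ satisfies $z=1/m+\kappa/(1-m)$. It maps $(\zeta_+,\infty)$ decreasingly onto $(0,1/(1+a))$, with $|m'(x)|\ge x^{-2}$. For $\tau>1+a$,
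$$m(\zeta(\tau))=1/\tau,\qquad \omega(\tau)=\tau\zeta'(\tau)/\zeta(\tau).$$
Since $\zeta'(1+a)=0$, we have $|m'(x)|\to\infty$ as $x\downarrow\zeta_+$.

We use two published results, both valid under Assumptions B and C.

* **(F1)** For each fixed $j$, the $j$th largest eigenvalue of $EE'$ converges in probability to $\zeta_+$ (Bloemendal et al., 2014, Theorem 2.10).
* **(F2)** Fix $z$ with $\operatorname{Im}z>0$ and put $R=(z-EE')^{-1}$. For deterministic unit vectors $x_1,x_2\in\mathbb R^T$ and $b_1,b_2\in\mathbb R^p$, consider
$$x_1'Rx_2-m\,x_1'x_2,\qquad x_1'REb_1,\qquad b_1'E'REb_2-\frac m{1-m}\,b_1'b_2.$$
For all fixed $\epsilon,D>0$, each exceeds $\epsilon$ in modulus with probability $O(T^{-D})$, uniformly in the vectors. This is the anisotropic law of Knowles and Yin (2017, equation (1.5) and Section 3) with identity population covariance, written block by block.

**Lemma 1.** *For each $\delta>0$,*
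$$U'(z-K_A)^{-1}U=m(z)I+o(1)$$
*uniformly over $z$ at distance at least $\delta$ from $[0,\zeta_+]$, and $U'U=I+o(1)$. Both statements also hold for $Y_0$. Further, $\max_i|s_i-1|=o(1)$ and $\varphi_s=O_p(1)$.*

*Proof.* Fix $z$ in the upper half-plane. There are $O(T^M)$ sets $A$, so (F2) applies simultaneously to the columns of $F$ and of all the matrices $O$. Substitution in
$$(z-K_A)^{-1}=R-REO(I+O'E'REO)^{-1}O'E'R$$
gives the first claim at this $z$. By (F1) and $0\preceq K_A\preceq EE'$, the functions involved are w.h.p. analytic and uniformly bounded at any fixed positive distance from $[0,\zeta_+]$. Vitali's theorem and the maximum principle give uniformity in $z$. Integrating around a large circle gives $U'U=I+o(1)$.

Since $ZO=U\binom{B'O}{I}$ and the last matrix has Gram matrix $\Sigma_V$, the matrix $Y_0$ is $U$ times an isometry. Taking $A=\{i\}$ gives the claim on $s_i$. Finally, $\varphi(s)\le(s-1)^2$ near $1$ and $\mathbb E\sum_i(s_i-1)^2=O(1)$. ∎

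### A.2 Changing finitely many variances

**Lemma 2.** *For $\Psi\in\mathcal D_A$ and each fixed $j$, we have $\mu_j=(1+o(1))\zeta(\tau_j)$. Moreover,*
$$L(\Psi)=L_0+\varphi_s-k\gamma+Q(\Psi)+o(1)\{1+Q(\Psi)\}.$$

*Proof.* Put $Y=Y_0(Y_0'Y_0)^{-1/2}$ and $\tilde\Gamma=(Y_0'Y_0)^{1/2}\Omega_V^{-1}(Y_0'Y_0)^{1/2}$. Then
$$Z\Psi^{-1}Z'=K_A+Y\tilde\Gamma Y',\qquad Y'Y=I,$$
and the nonzero $\mu_j$ are the nonzero eigenvalues of this matrix. List the eigenvalues of $\tilde\Gamma$, together with $p-\dim V_A$ ones, as $\tilde\tau_1\ge\dots\ge\tilde\tau_p$. By Lemma 1, $\tilde\tau_j=(1+o(1))\tau_j$.

We need an additive approximation to $\mu_j$, however large $\tilde\tau_j$ is. Let $\Phi(z)=Y'(z-K_A)^{-1}Y$ and fix $\delta\in(0,1)$. Because $Y'Y=I$ exactly, $z^2\{\Phi(z)-m(z)I\}$ is analytic at infinity. By Lemma 1 and the maximum principle, it is $o(1)$ uniformly on $|z|\ge\zeta_++\delta$. As $|m'(x)|\ge x^{-2}$, w.h.p.
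$$m(x+\delta)I\preceq\Phi(x)\preceq m(x-\delta)I\qquad\text{for all }x\ge\zeta_++2\delta.$$

For $x>\|K_A\|$, the number of $\mu_j$ above $x$ equals the number of eigenvalues of $\tilde\Gamma^{1/2}\Phi(x)\tilde\Gamma^{1/2}$ above $1$. For $x\ge\zeta_++2\delta$ it therefore lies between the number of $\zeta(\tilde\tau_j)$ above $x+\delta$ and the number above $x-\delta$. Interlacing and (F1) also give $\mu_j\ge\zeta_+-o(1)$. Since $\delta$ is arbitrary,
$$\mu_j=\zeta(\tilde\tau_j)+o(1).\tag{7}$$
This proves the first claim, because $0\le\tau\zeta'/\zeta\le1$.

Next,
$$\operatorname{tr}K_A=\sum_is_i-\dim V_A+o(1),\qquad \log\det\Psi=\log\det\Sigma-\log\det\tilde\Gamma+o(1).$$
Insert these and (7) in (1). Since $\varphi$ is Lipschitz on $[1,\infty)$,
$$L(\Psi)=L_0+\varphi_s+\sum_j\varphi(\tilde\tau_j)-\sum_{j\le k}\varphi(\zeta(\tilde\tau_j))+o(1).$$
The difference of the two sums is (3) evaluated at $\tilde\tau$, minus $k\gamma$. Only boundedly many $\tilde\tau_j$ differ from $\tau_j$. Replacing them costs $o(1)(1+Q)$, because $\chi$ is bounded and $|\tau\varphi'(\tau)|\le3+2\varphi(\tau)$. ∎

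### A.3 Reduction to finitely many variances

Let $\mathcal H$ be the set of $T\times T$ matrices with $0\prec H\preceq I$ and $\operatorname{rank}(I-H)\le k$. For $H\in\mathcal H$, put $q_i=Z_i'HZ_i$ and $\bar L(H)=\sum_i\log q_i+p-\log\det H$. Von Neumann's trace inequality and (1) give $L(\Psi)=\min_{H\in\mathcal H}L(\Psi,H)$, where
$$L(\Psi,H)=\operatorname{tr}(HZ\Psi^{-1}Z')+\log\det\Psi-\log\det H=\bar L(H)+\sum_i\varphi(q_i/\psi_i).\tag{8}$$
This is a form of the variational representation behind EM (Neal and Hinton, 1998). In particular, $\inf L=\inf\bar L$.

The next lemma replaces the usual compactness assumption on the variances.

**Lemma 3.** *W.h.p., for every $H\in\mathcal H$ there are numbers $0\le\bar s_i\le\min(s_i,q_i)$ such that*
$$\sum_i(s_i-\bar s_i)\le C,\qquad \bar L(H)\ge L_0-C+c\sum_i(1-\bar s_i/q_i).$$

*Proof.* Work on the event that $\|E\|^2\le\zeta_++1$ and all $s_i\in[3/4,2]$. Let $\Pi$ project on the span of the columns of $F$ and $I-H$, which has dimension at most $r+k$. Put $\bar s_i=|(I-\Pi)E_i|^2$ and $D=\operatorname{diag}(\bar s_i)$. Then
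$$\sum_i(s_i-\bar s_i)=\operatorname{tr}(E'\Pi E)\le C_1:=(r+k)(\zeta_++1).$$
The matrix $\Xi_H=D+Z'\Pi H\Pi Z$ has diagonal $(q_i)$, so $\bar s_i\le q_i$. Let $\Xi=D+Z'\Pi Z$.

*Step 1: $\Xi\succeq c\Sigma$.* The set $A=\{i:\bar s_i<1/2\}$ has at most $4C_1$ elements. Take $b\in\mathbb R^p$, split it as $b_A+b_{A^c}$, and put $h=(b'\Xi b)^{1/2}$. Then
$$|\Pi Zb|\le h,\qquad |b_{A^c}|\le\sqrt2\,h,\qquad |(I-\Pi)Eb_A|\le\sum_{i\in A}|b_i|\bar s_i^{1/2}\le|A|^{1/2}h.$$
Hence
$$FB'b+Eb_A=\Pi Zb-\Pi Eb_{A^c}+(I-\Pi)Eb_A$$
has norm at most $Ch$. By Lemma 1, its squared norm is w.h.p. at least $(|B'b|^2+|b_A|^2)/2$, simultaneously for all such $A$ and $b$. Thus $b'\Sigma b\le Ch^2$.

*Step 2: $\log\det\Xi\ge L_0-p-C$.* Let $\Sigma_s=\operatorname{diag}(s_i)+BB'$ and $X=\Sigma_s^{-1/2}\Xi\Sigma_s^{-1/2}$. Step 1 gives $X\succeq cI$. Since $\Xi\succeq D$, we also have $X\succeq I-X_1$, where
$$X_1=\Sigma_s^{-1/2}\{BB'+\operatorname{diag}(s_i-\bar s_i)\}\Sigma_s^{-1/2}\succeq0,\qquad \operatorname{tr}X_1\le r+2C_1.$$
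As $-\log x\le(1-x)_+/c$ for $x\ge c$, it follows that $\log\det X\ge-C$. The determinant lemma gives $\log\det\Sigma_s\ge\sum_i\log s_i+\log\det\Sigma-r\log2$, which completes this step.

*Step 3.* The matrix $\Xi^{-1/2}\Xi_H\Xi^{-1/2}$ is the compression of $I_p\oplus H$ by the isometry $\binom{D^{1/2}}{\Pi Z}\Xi^{-1/2}$. Since $H\preceq I$, interlacing gives
$$\det\Xi_H\ge\det\Xi\,\det H.$$
Let $X_2$ be the correlation matrix of $\Xi_H$. It is the sum of $\operatorname{diag}(\bar s_i/q_i)$ and a positive semidefinite matrix of rank at most $r+k$ and trace $\sum_i(1-\bar s_i/q_i)$. Because $\operatorname{tr}X_2=p$,
$$\sum_i\log q_i-\log\det\Xi_H=\operatorname{tr}\varphi(X_2)\ge\frac{\|X_2\|}2-1\ge\frac{\sum_i(1-\bar s_i/q_i)}{2(r+k)}-1.$$
Combining the last two displays with Step 2 proves the lemma. ∎

**Lemma 4.** *Suppose that $Q(\Psi)\le K$ and $0<\epsilon<1$. Let $A=\{i:|\log\psi_i|>\epsilon\}$, and let $\Psi_A\in\mathcal D_A$ agree with $\Psi$ on $A$. Then $|A|\le M(K,\epsilon)$ and $Q(\Psi_A)\le Q(\Psi)+C_K\epsilon$.*

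*Proof.* Since $\sum_jJ(\tau_j)\le K$, only boundedly many $\tau_j$ lie outside $[e^{-\epsilon},e^\epsilon]$. The matrix $\Gamma(\Psi)-\Psi^{-1}$ is positive semidefinite of rank at most $r$, so interlacing bounds $|A|$.

Let $D=\log\Psi_A-\log\Psi$ and $\Psi(s)=\Psi_Ae^{-sD}$ for $0\le s\le1$. The matrix $D$ is supported off $A$, and $\|D\|\le\epsilon$. Along this path each eigenvalue changes by a factor of at most $e^\epsilon$. The eigenvalues are Lipschitz in $s$, and for almost every $s$ there are orthonormal eigenvectors with $d\tau_j/ds=\tau_jv_j'Dv_j$. Thus
$$\frac{d}{ds}Q(\Psi(s))=\sum_{j\le k}\chi(\tau_j)v_j'Dv_j+\operatorname{tr}(DX),\qquad X=\sum_{j>k}(\tau_j-1)v_jv_j'.$$
The first sum is at least $-C\epsilon$, and $\|X\|\le C_K$.

Write $X=\Psi(s)^{-1}-I+X_1$, where $X_1$ has rank at most $r+k$. The $A^c\times A^c$ block of $X_1$ has norm at most $C_K+2$, so $|\operatorname{tr}(DX_1)|\le(r+k)(C_K+2)\epsilon$. Finally, $\operatorname{tr}[D(\Psi(s)^{-1}-I)]=\operatorname{tr}[D(e^{sD}-I)]\ge0$. Integration over $s$ gives the claim. ∎

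**Proof of Theorem 1.** If $k\ge r$, then $Q^*\le Q(I)\le rJ(\infty)$. In what follows we use the bound
$$|q_i-s_i|\le q_i(1-\bar s_i/q_i)+(s_i-\bar s_i).\tag{9}$$

*Upper bound.* By Lemma 4, choose $\Psi\in\mathcal D_A$ with $|A|$ bounded and $Q(\Psi)\le Q^*+\epsilon$. Let $H$ minimize (8). Lemma 2 gives
$$\bar L(H)+\sum_{i\notin A}\varphi(q_i)\le L(\Psi)\le L_0+\varphi_s-k\gamma+Q^*+\epsilon+o(1).$$
By Lemma 3, both $\sum_i(1-\bar s_i/q_i)$ and $\sum_{i\notin A}\varphi(q_i)$ are $O_p(1)$. Hence $\max_{i\notin A}q_i=O_p(1)$, and (9) gives $\sum_{i\notin A}|q_i-s_i|=O_p(1)$.

Convexity gives $\varphi(q_i)\ge\varphi(s_i)+\varphi'(s_i)(q_i-s_i)$, and $\max_i|\varphi'(s_i)|=o(1)$. Thus $\sum_{i\notin A}\varphi(q_i)\ge\varphi_s-o(1)$. Since $\epsilon$ is arbitrary,
$$\inf L\le L_0-k\gamma+Q^*+o(1).\tag{10}$$

*Lower bound.* Now let $H$ minimize $L(\hat\Psi,\cdot)$. Since $\bar L(H)\ge\inf L$, equation (8) gives $\sum_i\varphi(q_i/\hat\psi_i)=o(1)$. So $\hat\psi_i/q_i\to1$ uniformly in $i$. By (10) and Lemma 3, w.h.p. $\sum_i(1-\bar s_i/q_i)\le C$.

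For small $\epsilon$, let
$$A=\{i:\ 1-\bar s_i/q_i>\epsilon\ \text{ or }\ s_i-\bar s_i>\epsilon\}.$$
Then $|A|\le C/\epsilon$. Off $A$ we have $|q_i-1|\le C\epsilon+o(1)$, so the same holds for $\hat\psi_i$. Also $\sum_{i\notin A}|q_i-s_i|\le C$ by (9). The inequality $\varphi(q_i)\le\varphi(s_i)+\varphi'(q_i)(q_i-s_i)$ now yields
$$L(\hat\Psi_A)\le L(\hat\Psi_A,H)\le L(\hat\Psi)+\sum_{i\notin A}\varphi(q_i)\le L(\hat\Psi)+\varphi_s+C\epsilon+o(1).$$
Lemma 2 is uniform in $A$ and $\Psi$, so it applies to the random matrix $\hat\Psi_A$. It gives
$$L(\hat\Psi)\ge L_0-k\gamma+(1-o(1))Q(\hat\Psi_A)-C\epsilon-o(1).$$
Together with (10), this shows that $Q(\hat\Psi_A)\le Q^*+C\epsilon+o(1)$. Since $Q(\hat\Psi_A)\ge Q^*$ and $\epsilon$ is arbitrary, it also shows that (10) is an equality up to $o(1)$. Rescaling $\epsilon$ completes the proof. ∎

**Proof of Corollary 1.** We have $Q(\Psi)\ge\operatorname{tr}J(\Gamma(\Psi))$, and both infima are at most $2r\varphi(1+a)$. Each eigenvalue above $1+a$ contributes more than $\varphi(1+a)$ to the trace. Wherever the trace is below $(2r+1)\varphi(1+a)$, there are therefore at most $2r\le k$ such eigenvalues, and the two criteria coincide. ∎

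### A.4 The forecast error

Let $n=\Sigma^{-1/2}\iota_0/|\Sigma^{-1/2}\iota_0|$. For a fitted matrix $\hat\Sigma$, put $P=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$. The forecast error is $b'(y,x')'$ with $b=\hat\Sigma^{-1}\iota_0/(\hat\Sigma^{-1})_{00}$. Hence
$$\frac{\mathrm{MSFE}}{\mathrm{MSFE}^*}=\frac{|Pn|^2}{(n'Pn)^2}.\tag{11}$$
For any function $h$, with $\Gamma=\Gamma(\Psi)$,
$$\Sigma^{-1/2}h(\Omega^{-1})\Sigma^{-1/2}=\Psi^{-1/2}\Gamma^{-1}h(\Gamma)\Psi^{-1/2},\qquad\text{so}\qquad n'h(\Omega^{-1})n=\sum_j\pi_jh(\tau_j).\tag{12}$$
The functions $\alpha>0$ and $\xi$ are continuous on $(0,\infty]$, with $\alpha(\infty)=1+\kappa$ and $\xi(\infty)=\kappa$.

**Lemma 5.** *For all $c_0,\delta>0$ there is $\epsilon>0$ such that, for every $M$, the following holds w.h.p. Let $0\in A$ and $|A|\le M$, and let $\Psi\in\mathcal D_A$ satisfy $\tau_p\ge c_0$ and $\tau_{k+1}\le1+a$. Let $P$ be computed from $\hat\Sigma(\Psi^\sharp)$, for any diagonal $\Psi^\sharp$ with $\max_i|\log(\psi_i^\sharp/\psi_i)|\le\epsilon$. Then*
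$$|OO'Pn-\alpha(\Omega^{-1})n|\le\delta,\qquad \Big||(I-OO')Pn|^2-n'\xi(\Omega^{-1})n\Big|\le\delta.$$

*Proof.* Constants may now depend on $c_0$. Let $W=\Sigma^{-1/2}S\Sigma^{-1/2}$. For $b\in\mathbb R^p$,
$$b'(\Psi+S)b\ge|b_{A^c}|^2+|Zb|^2,\qquad |FB'b+Eb_A|\le|Zb|+\|E\|\,|b_{A^c}|.$$
Lemma 1 then gives $\Omega+W\succeq cI$. Also $\|\Omega\|\le1/c_0$.

Choose $w_j$ with $Ww_j=\mu_j\Omega w_j$ and $w_j'\Omega w_l=1\{j=l\}$. Since $\sum_jw_jw_j'/(1+\mu_j)=(\Omega+W)^{-1}$, we have $|w_j|^2\le C(1+\mu_j)$ and
$$G(z):=(z\Omega-W)^{-1}=\sum_j\frac{w_jw_j'}{z-\mu_j},\qquad \|G(z)\|\le C\max_j\frac{1+\mu_j}{|z-\mu_j|}.$$
The same holds for the objects built from $\Psi^\sharp$, which we mark with $\sharp$. Moreover $\|\Omega^\sharp-\Omega\|\le C\epsilon$.

*Step 1: a contour.* Fix a small $\nu>0$. At most $k$ of the $\zeta(\tau_j)$ exceed $\zeta_+$, so some $x\in[\zeta_++\nu,\zeta_++2\nu]$ is at distance at least $\nu/(2k+2)$ from all of them. Take $\epsilon$ small relative to $\nu$. By Lemma 2, w.h.p. all $\mu_j$ and $\mu_j^\sharp$ are at distance at least $c\nu$ from $x$, while $\mu_{k+1}^\sharp<x$ and $\mu_k^\sharp>\zeta_+-\nu>1$.

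Let $\mathcal C$ be the circle with diameter $[-1,x]$, and let $z_\nu=\zeta_++\mathrm i\nu$. On $\mathcal C\cup\{z_\nu\}$ both resolvents have norm at most $C/\nu$, so
$$\|G^\sharp-G\|\le C\epsilon/\nu^2.\tag{13}$$
For $l=1,2$ define
$$P_l=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(1-z^{-l})G(z)\,dz=\sum_{\mu_j<x}w_jw_j'+\sum_{\mu_j>x}\mu_j^{-l}w_jw_j'.$$
Then $P_2=P_1\Omega P_1$ and $\|P_1^\sharp-P_1\|\le C\epsilon/\nu^2$.

*Step 2: residues.* The Schur complement formula and Lemma 1 give, on $\mathcal C\cup\{z_\nu\}$,
$$O'G(z)O=\frac1z\big\{\Omega_V-Y_0'(z-K_A)^{-1}Y_0\big\}^{-1}=\frac1z\{\Omega_V-m(z)I\}^{-1}+o(1).\tag{14}$$
To justify the inversion, note that $m(z)\in[0,\infty)$ on this set only at $z=x$, and $x$ is separated from the $\zeta(\tau_j)$. By compactness, $|1/\tau_j-m(z)|$ has a positive lower bound that does not depend on $T$, $A$ or $\Psi$.

Expand $\mathcal C$ to infinity. The only pole that can be crossed is $z=\zeta(\tau)$, where $-m'=1/(\tau^2\zeta'(\tau))$. Therefore
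$$\frac1{2\pi\mathrm i}\oint_{\mathcal C}\frac{(1-z^{-l})\,dz}{z\{1/\tau-m(z)\}}=\tau\big[1-(1-\zeta^{-l})\,\omega\,1\{\zeta(\tau)>x\}\big].$$
Dropping the indicator causes an error that tends to zero with $\nu$, uniformly in $\tau$, because $\omega(1+a)=0$. Without the indicator, the right side is $\alpha$ for $l=1$ and $\alpha^2/\tau+\xi$ for $l=2$.

Now $n\in V_A$, and $\Omega$ is the identity on $V_A^\perp$. Hence
$$|(I-OO')P_1n|^2=n'P_2n-(O'P_1n)'\Omega_V(O'P_1n).$$
Both claims follow for $P_1$, up to $o(1)$ and an error vanishing with $\nu$.

*Step 3: fitted factors at the edge.* By (2),
$$P-P_1^\sharp=-\sum_{j\le k,\ \mu_j^\sharp<x}(1-1/\mu_j^\sharp)\,w_j^\sharp w_j^{\sharp\prime}.$$
Each term has $|w_j^\sharp|\le C$ and $|\mu_j^\sharp-\zeta_+|\le2\nu$. The spectral expansion of $G^\sharp$, with (13) and (14), gives
$$(n'w_j^\sharp)^2\le5\nu\,|\operatorname{Im}n'G^\sharp(z_\nu)n|\le\frac{C\nu}{|\operatorname{Im}m(z_\nu)|}+\frac{C\epsilon}\nu+o(1).$$
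Finally, $|\operatorname{Im}m(z_\nu)|/\nu=\int|z_\nu-s|^{-2}d\varrho(s)\to\infty$ as $\nu\to0$, since $|m'|$ diverges at $\zeta_+$. Choose $\nu$ small and then $\epsilon$ small. Neither choice depends on $M$. ∎

**Proof of Theorem 2.** Apply Lemma 5 with $\Psi=\hat\Psi_A$, $\Psi^\sharp=\hat\Psi$ and the set $A\cup\{0\}$. The bound $Q(\hat\Psi_A)\le Q^*+\epsilon$ gives $\tau_p\ge c_0$, and Corollary 1 gives $\tau_{k+1}\le1+a$. On $[c_0,\infty]$, the functions $\alpha$, $1/\alpha$ and $\xi$ are bounded. The result follows from (11) and (12). ∎

### A.5 Diffuse predictors

**Proof of Theorem 3.**

*The set $\mathcal S$.* With $(\tau_j,v_j)$ the eigenpairs of $\Gamma_\theta$, differentiation gives
$$\theta\mathcal Q'(\theta)=\sum_jv_{0j}^2\chi(\tau_j)\le\sum_jv_{0j}^2(\tau_j-1)=\theta-1.\tag{15}$$
The inequality is strict exactly when some $\tau_j>1+a$ has $v_{0j}\ne0$. In any case $\mathcal Q$ is strictly decreasing on $(0,1)$.

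The Schur complement of the lower block of $\Gamma_\theta-I$ is $\theta/\theta^*-1$. For $\theta\ge\theta^*$, therefore, $\Gamma_\theta\succeq I$, and $\mathcal Q'(\theta)>0$ unless $\theta=1$ and $g=0$. Hence $\mathcal S=\{1\}$ if $g=0$. Otherwise $\mathcal S$ is a nonempty compact subset of $[1,\theta^*)$.

*Part (i).* Take $\hat\Psi_A$ from Theorem 1. We may assume $0\in A$: adding $0$ changes each eigenvalue by a factor of at most $e^\epsilon$, and hence changes $\operatorname{tr}J$ by at most $C\epsilon$, since its derivative in $\log\psi_0$ is $-\chi(\Gamma)_{00}$. Only $\operatorname{tr}J\le Q$ is used below.

We have $\tau_p\ge c_0$, so each entry of $\hat\Psi_A$ satisfies $\psi_i(\Sigma^{-1})_{ii}\le1/c_0$. By Assumption D, the vectors $\iota_i$, $i\ge1$, are uniformly asymptotically orthogonal to $V_{\{0\}}$. Thus $(\Sigma^{-1})_{ii}\to1$ for $i\ge1$, while $(\Sigma^{-1})_{00}\ge1/\Sigma_{00}$. The entries of $\hat\Psi_A$ are therefore bounded.

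It follows that $\Gamma(\hat\Psi_A)^{-1}-I$, which has bounded rank, is within $o(1)$ in norm of
$$\{\Gamma(\hat\Psi_{\{0\}})^{-1}-I\}+\sum_{i\in A\setminus\{0\}}(\hat\psi_i-1)\iota_i\iota_i'.$$
The two terms act on asymptotically orthogonal subspaces.

Use $\iota_0$ and the normalized columns of $\Lambda$ as a basis of $V_{\{0\}}$, and put $D=\Lambda'\Lambda$. In this basis
$$\Sigma_V=\begin{pmatrix}1+|\beta|^2&\beta'D^{1/2}\\ D^{1/2}\beta&I+D\end{pmatrix}.$$
Block inversion shows that the strong rows and columns of $\Sigma_V^{-1}$ tend to zero. The remaining block tends to the inverse of the same matrix with the strong factors deleted. So on $V_{\{0\}}$,
$$\Gamma(\Psi)^{-1}=\Gamma_\theta^{-1}\oplus0+o(1)\qquad\text{for }\Psi\in\mathcal D_{\{0\}},\ \psi_0=\bar\sigma^2/\theta,\tag{16}$$
uniformly over bounded $\psi_0$.

As a function of $1/\tau$, $J$ is continuous on $[0,1/c_0]$. If there are $r_s$ strong factors, we conclude that
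$$\sum_{i\in A\setminus\{0\}}J(1/\hat\psi_i)+\mathcal Q(\hat\theta)+r_sJ(\infty)\le Q^*+C\epsilon+o(1).$$
For $\theta\in\mathcal S$, the matrix $\Psi$ in (16) satisfies $\Psi\succeq I$. At most $r\le k$ eigenvalues of $\Gamma(\Psi)$ then exceed one, so $Q(\Psi)=\operatorname{tr}J(\Gamma(\Psi))$. Hence $Q^*\le\min\mathcal Q+r_sJ(\infty)+o(1)$.

Since $\epsilon$ is arbitrary, the first two claims of (i) follow. For the third, apply Lemma 5 with $\Psi=\hat\Psi_{\{0\}}$ and $\Psi^\sharp=\hat\Psi$. Its hypotheses hold w.h.p., because $\tau_{k+1}\le\max(1,\hat\theta/\theta^*)\le1+o(1)$. Then use (11), (12) and (16).

*Part (ii).* If $g=0$, then $\pi$ is a point mass at $1$ when $\theta=1$, and $\mathcal M(\Gamma_1)=1$.

Suppose $g\ne0$. Then $\iota_0$ is not an eigenvector of $\Gamma_\theta$, so $\pi$ charges at least two distinct eigenvalues. If one of them exceeds $1+a$, then $\mathbb E_\pi(\xi)>0$. If none does, then $\alpha(\tau)=\tau$ on the support of $\pi$, and $\operatorname{Var}_\pi(\alpha)>0$. Thus the continuous function $\mathcal M(\Gamma_\theta)$ exceeds one throughout $[1,\theta^*]$.

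*Part (iii).* Irrelevant weak factors add a constant to $\mathcal Q$, so delete them. If none remains, then $\Delta=0$ and $\mathcal S=\{1\}$. Otherwise the largest eigenvalue $1+t$ of $\Gamma_\theta$ has $v_{01}\ne0$, increases with $\theta$, and solves
$$\frac{1+t}\theta=1+\sum_j\frac{\rho_j^2\ell_j}{t-\ell_j},\qquad t>\max_j\ell_j.\tag{17}$$
At $\theta=1$, we have $t>a$ if and only if $\Delta>a$. In that case (15) gives $\mathcal Q'(1)<0$, so $\mathcal S\subset(1,\theta^*)$.

Suppose $\Delta\le a$. All $\ell_j$ are below $a$, so by interlacing only the largest eigenvalue can exceed $1+a$. Computing the trace and determinant shows that $\operatorname{tr}\varphi(\Gamma_\theta)-\varphi(\theta)$ is constant. Hence
$$\mathcal Q(\theta)-\mathcal Q(1)=\varphi(\theta)-\varphi(1+t)+J(1+t).$$
If $t\le a$, this equals $\varphi(\theta)$, which is positive for $\theta\ne1$.

If $t>a$, put $h_j=\ell_j/(a-\ell_j)$. Then
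$$\frac{\ell_j}{t-\ell_j}=\frac{ah_j}{t+(t-a)h_j},$$
which is concave and increasing in $h_j$ and vanishes at zero. Since $\sum_j\rho_j^2\le1$ and $\sum_j\rho_j^2h_j\le a$, Jensen's inequality bounds the sum in (17) by $\ell_*/(t-\ell_*)$, where $\ell_*=\kappa/(1+a)$. Thus $\theta\ge(1+t)(1-\ell_*/t)>1$. With $s=1/t$, identity (6) gives
$$\mathcal Q(\theta)-\mathcal Q(1)\ge\varphi(1-\ell_*s)-\varphi(1+\kappa s)-\ell_*+2\varphi(1+a).$$
The right side vanishes at $s=1/a$. Its derivative is
$$\frac{\ell_*^2s}{1-\ell_*s}-\frac{\kappa^2s}{1+\kappa s}.$$
This is negative on $(0,1/a)$, because $1+\kappa s<(1+a)^2(1-\ell_*s)$ there. So the right side is positive for $s<1/a$, and $\mathcal S=\{1\}$.

At $\theta=1$ we have $\alpha(\tau)=\tau$ and $\xi=0$ on the support of $\pi$, so $\mathcal M(\Gamma_1)=(\Gamma_1^{-1})_{00}$. By (16), $\mathrm{MSFE}^*\to\bar\sigma^2/(\Gamma_1^{-1})_{00}$. Hence $\mathrm{MSFE}_{\rm SEM}\to\bar\sigma^2$.

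It remains to compute the covariance, in both cases. We have $\operatorname{Cov}(y-\hat y,y)=b'\Sigma\iota_0$, and $\Sigma^{1/2}\iota_0$ is a bounded vector in $V_{\{0\}}$. Write $\eta(\tau)=\alpha(\tau)/\tau$. Lemma 5, (12) and (16) give, in terms of the eigenpairs of $\Gamma_{\hat\theta}$,
$$\operatorname{Cov}(\hat y,y)-\sum_{\rm strong}\beta_j^2=\bar\sigma^2\left[1-\frac{\sum_jv_{0j}^2\tau_j\eta(\tau_j)}{\big(\sum_jv_{0j}^2\tau_j\big)\big(\sum_jv_{0j}^2\eta(\tau_j)\big)}\right]+o(1).$$
The function $\eta$ equals one up to $1+a$ and is strictly decreasing afterwards. If $\Delta\le a$, the bracket vanishes at $\theta=1$. If $\Delta>a$, then $\eta$ is not constant on the support of the weights for any $\theta\in[1,\theta^*]$, so Chebyshev's association inequality makes the bracket positive. Continuity in $\theta$ completes the proof. ∎

**Proof of Proposition 1.** Equation (17) gives $\theta=(1+t)(t-\ell)/(t-u)$, and $t(\theta)$ increases from $\ell$ to $\infty$. The other eigenvalue of $\Gamma_\theta$ is
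$$\tau_-=\frac{(1+u)(t-\ell)}{t-u}=1+\frac{ut-d}{t-u}.$$
It increases in $t$, because $d>u^2$. It equals one at $\theta^*$, so $t(\theta^*)=d/u$.

The inequality $d>u^2$ also places $d/u$ strictly between the two roots of $t+\kappa/t=(d+\kappa)/u$, whose product is $\kappa$. Thus $t^\circ>\max(a,d/u)$. At $t^\circ$ we have $\tau_-=1+\kappa/t^\circ<1+a$, so Lemma 5 applies for all $\theta\le\theta^\circ$.

Let $(v_{01},v_{11})$ be the leading eigenvector of $\Gamma_\theta$, and suppose $t>a$. Split the forecast weights into a component along the loading vector and an orthogonal remainder. By Lemma 5 and (12), their squared lengths converge, up to a common positive scale, to
$$(1-\zeta^{-1})^2\omega^2v_{01}^2v_{11}^2\qquad\text{and}\qquad(1-\zeta^{-1})^2\omega(1-\omega)v_{01}^2,$$
where $\zeta$ and $\omega$ are evaluated at $1+t$. Direct calculation gives
$$\frac\omega{1-\omega}=\frac{t^2-\kappa}{\kappa(1+t)},\qquad v_{11}^2=\frac{\rho^2\ell(1+t)}{t^2-2ut+d}.$$
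The ratio of the squared lengths is therefore $\mathrm{SNR}(t)$. The loading direction has variance $1+\ell$ and covariance $\bar\sigma\rho\sqrt\ell$ with $y$. Orthogonal directions have unit variance and are uncorrelated with it and with $y$. This gives $R^2(t)$.

For $t>a$, the derivative of $\mathrm{SNR}$ has the sign of $-ut^2+(d+\kappa)t-\kappa u$, which is positive on $(a,t^\circ)$. This proves (i).

For (ii), Theorem 3 places every minimizer of $\mathcal Q$ at some $t\in(\max(\ell,a),d/u)$. On this interval,
$$\frac{d\mathcal Q}{dt}=\frac{\kappa^2}{t^2(t+\kappa)}-\frac{\rho^2\ell\,(d-ut)}{(t-\ell)(t-u)^2},$$
which vanishes exactly when (5) holds. The root is unique, because $d-ut$, $t^2/(t-u)^2$ and $(t+\kappa)/(t-\ell)$ are all positive and decreasing. Thus $\hat\theta$ converges in probability to a constant below $\theta^\circ$, and the argument for (i) applies. ∎

The benchmarks in Section 2.5 follow from the same decomposition of the weights. The first principal component has limiting squared cosine $\omega(1+\ell)$ with the loading vector (Paul, 2007; Benaych-Georges and Nadakuditi, 2012), which gives the ratio $\mathrm{SNR}(\ell)$. The first PLS weights $T^{-1}\sum_tx_ty_t$ have limiting squared lengths $\bar\sigma^2\rho^2\ell$ and $\bar\sigma^2\kappa$ by the law of large numbers, which gives the ratio $\mathrm{SNR}(\infty)$.
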